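# Keeping Rotations Rigid with Leaky Capped Norm Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse monocular 3D shape recovery explains $p$ image landmarks by $D$ basis shapes, each with its own scale and rotation. The multi-stage algorithm for the leaky capped norm regularizer (LCNR) relaxes the rotation constraints, so the matrices it returns need not be scaled rotations. We determine when they are, for Gaussian dictionaries, light regularization, and images that are not exactly sparse. There are three results. First, the initial stage becomes exact at $D=p^{1+\sigma_1^2/\sigma_2^2+o(1)}$, where $\sigma_1\ge\sigma_2$ are the singular values of the part of the image that the sparse model misses. Second, for a range of cap levels, the later stages all stay exact above an explicit critical leak and all fail below it. Third, under Gaussian noise the transition occurs at $D\asymp(p/\log p)^2$, and the number of violated constraints has a Poisson limit with an explicit mean.

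## Introduction

Zhou et al. (2017) made sparse 3D shape recovery convex by giving each basis its own rotation and replacing the orthogonality constraints with a spectral norm penalty. Wangni and Lin (2017) solve a sequence of these programs, reweighted by LCNR. Their analysis, like that of (Wangni et al. 2019), concerns the estimation error and does not ask whether the output satisfies the discarded constraints. This matters because depth is reconstructed by treating each output block as a scaled rotation. Yang and Carlone (2020), who study a model with one shared rotation, note that the relaxation has no optimality guarantee and is usually loose in practice. Atomic norm theory (Chandrasekaran et al. 2012) gives exact recovery without noise, but only error bounds with noise. Exactness under noise is known for phase synchronization (Bandeira, Boumal, and Singer 2017)(Zhong and Boumal 2018), where every block carries signal. In a lightly regularized shape fit, most active blocks carry none.

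In this work we show that the relaxation can be exact even then, and we find the thresholds. The required dictionary size is governed by the aspect ratio of the unexplained part of the image (Theorem 4). Reweighting can destroy exactness, and the leak of LCNR is what preserves it (Theorem 5). For Gaussian noise we obtain the limiting probability of exactness (Theorem 6). To our knowledge, these are the first exactness thresholds for this relaxation on images that are not exactly sparse.

The proofs use leave-one-out analysis (El Karoui et al. 2013). Javanmard and Montanari (2018) used it to approximate all coordinates of the Lasso at once, for penalties above the universal threshold. We need such control far below that threshold, with up to order $p$ spurious active blocks and with data-dependent weights. The level $\sqrt{2\log(D/p)}$ that appears below is familiar from Gaussian polytopes (Gluskin 1989) and $\ell_1$ interpolation (Wang, Donhauser, and Yang 2022)(Kur and Pathak 2026). We also borrow the least-norm certificate of (Fuchs 2004), and the use of Stein's formula with error bounds from (Bellec and Zhang 2021).

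## Leaky Capped $\ell_1$ Norm

For $0<\beta<\alpha$ and $\tau>0$, the regularizer of (Wangni and Lin 2017) is

$$H(c)=\alpha\sum_i\min(|c_i|,\tau)+\beta\sum_i\max(|c_i|,\tau).$$

We call $\beta/\alpha$ the *leak*. The multi-stage method (Zhang 2010) replaces $H$ by $\sum_i\lambda_i|c_i|$. The first stage uses $\lambda_i=\beta$ for all $i$. Afterwards, an index is *released* if its previous magnitude exceeds $\tau$. Released indices get weight $\beta$, and the others get $\alpha$.

In shape recovery the magnitudes are spectral norms. For $X\in\mathbb R^{2\times3}$ with singular values $\sigma_1\ge\sigma_2$, write

$$\|X\|_2=\sigma_1,\qquad \|X\|_*=\sigma_1+\sigma_2,\qquad \operatorname{gap}X=\sigma_1-\sigma_2 .$$

An unmarked norm is the Frobenius norm. We call $X$ *rigid* if $\operatorname{gap}X=0$, that is, if $X=cR$ with $c\ge0$ and $RR^T=I_2$.

Let $\operatorname{prox}_vX$ minimize $\frac12\|M-X\|^2+v\|M\|_2$. It shares its singular vectors with $X$ (Zhou et al. 2017, Proposition 2). The objective separates in the sum and the difference of the singular values, which gives

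$$\|\operatorname{prox}_vX\|_*=(\|X\|_*-v)_+,\qquad \operatorname{gap}(\operatorname{prox}_vX)=(\operatorname{gap}X-v)_+ .\tag{1}$$

The map $\operatorname{prox}_v$ is 1-Lipschitz and moves its argument by at most $v$.

## Monocular 3D Shape Recovery

Given an image $Y\in\mathbb R^{2\times p}$ and bases $B_i\in\mathbb R^{3\times p}$, $i\in\mathcal D=\{1,\dots,D\}$, each stage computes

$$\hat M\in\arg\min_M\ \frac12\Big\|Y-\sum_{i\in\mathcal D}M_iB_i\Big\|^2+\sum_{i\in\mathcal D}\lambda_i\|M_i\|_2 .\tag{2}$$

The intended non-convex problem is Eq.(2) restricted to rigid blocks. A stage is *exact* if the two problems have the same minimum, or equivalently, if some minimizer of Eq.(2) has only rigid blocks. The observation model is

$$Y=\sum_{i\in K}\bar M_iB_i+\delta,$$

where $\bar M_i=c_iR_i$ is rigid for $i\in K$, and $\bar M_i=0$ for $i\notin K$. We call the indices outside $K$ *spurious*.

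### Theoretical Analysis

We let $p\to\infty$ and set

$$L=\sqrt{2\log p},\qquad t=\sqrt{2\log(D/p)},\qquad \theta=\min(1,\alpha/t),\qquad Z_i=\delta B_i^T .$$

**Assumption 1** *The entries of the bases are independent $\mathcal N(0,1)$ variables, and $K$, $\bar M$ and $\delta$ are deterministic. For constants $a>1>\nu\ge0$,*

$$D=p^{a+o(1)},\qquad 1+|K|=p^{\nu+o(1)},\qquad p^{-o(1)}\le\beta\le\alpha=O(L).$$

*The singular values of $\delta$ tend to $\cos\omega$ and $\sin\omega$, where $0<\omega\le\pi/4$.*

**Remark 1** *This is the dictionary model in the simulations of (Zhou et al. 2017). The normalization $\|\delta\|\to1$ loses nothing, since $Y,\alpha,\beta,\tau$ can be rescaled together. The matrix $\delta$ may be noise or model mismatch, and $K$ may be empty. The first stage is the case $\alpha=\beta$.*

An estimate holds *with overwhelming probability* (w.o.p.) if, for every fixed $A$, it fails with probability $O(p^{-A})$. Implied constants may depend on $A$. *With high probability* (w.h.p.) means with probability tending to one.

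We record two Gaussian facts. For $n\le p$, the singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt n+x$ of $\sqrt p$, except with probability $2e^{-x^2/2}$ (Davidson and Szarek 2001). Let $B_S$ stack the bases indexed by $S$. A union bound gives, w.o.p.,

$$\max_i\|Z_i\|=O(L),\qquad \|B_SB_S^T-pI\|_2=O\big(L\sqrt{|S|p}\big)\quad\text{for all }|S|\le\sqrt p .\tag{3}$$

Next, rotate the image plane so that $\delta\delta^T=\Sigma^2$ with $\Sigma$ diagonal and $\Sigma_{11}\ge\Sigma_{22}$. Then $Z_i=\Sigma\Gamma_i$ for independent standard Gaussian $2\times3$ matrices $\Gamma_i$. For fixed $x>0$,

$$\Pr(\|Z_i\|_*>xL)=p^{-x^2+o(1)},\qquad \Pr(\operatorname{gap}Z_i>xL)=p^{-x^2/\cos^2\omega+o(1)} .\tag{4}$$

The upper bounds follow from $\|Z\|_*\le\|\Sigma\|\|\Gamma\|$ and $\operatorname{gap}Z\le\Sigma_{11}\|\Gamma\|$. The lower bounds follow from $\|Z\|_*\ge Z_{11}+Z_{22}$ and $\operatorname{gap}Z\ge|Z_{11}|-\|Z_{2,\cdot}\|$.

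We now define the leave-out problems. The *base weights* are $\lambda_j^0=\beta$ on $K$ and $\lambda_j^0=\alpha$ elsewhere. For $S\subset\mathcal D$, let

$$\phi_S(X)=\min_W\ \frac12\Big\|X-\sum_{j\notin S}W_jB_j\Big\|^2+\sum_{j\notin S}\lambda_j^0\|\bar M_j+W_j\|_2 ,$$

and let $\Lambda_S(X)=\nabla\phi_S(X)$ be the optimal residual. By Fenchel duality, $\Lambda_S(X)$ minimizes $\frac12\|X-\Lambda\|^2+g_S(\Lambda)$. Here

$$g_S(\Lambda)=\sum_{j\notin S}\big(\lambda_j^0\|\bar M_j\|_2-\langle\Lambda B_j^T,\bar M_j\rangle\big)\ge0$$

if $\|\Lambda B_j^T\|_*\le\lambda_j^0$ for all $j\notin S$, and $g_S(\Lambda)=\infty$ otherwise. Thus $\Lambda_S$ is a 1-Lipschitz map, independent of $B_S$. For orthogonal $O$, replacing each $B_j$ by $B_jO$ shows that the maps $X\mapsto\Lambda_S(X)O$ and $X\mapsto\Lambda_S(XO)$ have the same law.

**Theorem 2** *Under Assumption 1, w.o.p., $\|\Lambda_S(\delta)-\theta\delta\|=o(\theta)$ uniformly over $|S|\le\sqrt p$.*

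**Proof.** Fix a small $\epsilon>0$. We write $\epsilon'$ for a positive constant depending on $\epsilon,a,\nu$.

We first bound the domain of $g_S$. For fixed $\Lambda$ of norm one, the sum of the two diagonal entries of $\Lambda B_j^T$ is standard normal, and it is at most $\|\Lambda B_j^T\|_*$. The number of $j$ for which this sum exceeds $(1-\epsilon)t$ is binomial with mean at least $p^{1+\epsilon'}$. It is therefore larger than $\sqrt p$, except with probability $\exp(-p^{1+\epsilon'}/8)$. The unit sphere has a $1/p$-net with at most $(3p)^{2p}$ points, and $\|B_j\|=O(\sqrt p)$. Hence w.o.p., for all $|S|\le\sqrt p$,

$$g_S(\Lambda)<\infty\quad\Longrightarrow\quad\|\Lambda\|\le\frac{\alpha}{(1-2\epsilon)t}.\tag{5}$$

We next construct a feasible point. Let $J=K\cup\{j:\|Z_j\|_*>(1+\epsilon)t\}$. By Eq.(4), $|J|\le p^{1-\epsilon'}$ w.o.p. Put $\Lambda'=\theta(\delta+N)/(1+2\epsilon)$, where $N$ is the least-norm matrix satisfying

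$$N\delta^T=0,\qquad \Lambda'B_j^T=\beta R_j/2\ \ (j\in K),\qquad \Lambda'B_j^T=0\ \ (j\in J\setminus K).$$

Since $\beta/\theta=O(L)$, each prescribed value of $NB_j^T$ is $O(L)$.

Given all the $Z_j$, the components of the bases orthogonal to the rows of $\delta$ are still independent standard Gaussians. Those indexed by $J$ form a matrix with least singular value at least $\sqrt p/2$ w.o.p. So $N$ exists, and $\|N\|=O(L\sqrt{|J|/p})=o(1)$. The remaining components are conditionally independent of $N$, so w.o.p. $\|NB_j^T\|_*=O(L\|N\|)\le\epsilon t$ for all $j\notin J$. For those $j$ we get $\|\Lambda'B_j^T\|_*\le\theta t\le\alpha$. Therefore $g_S(\Lambda')=0$ for every $S$.

It follows that $\Lambda=\Lambda_S(\delta)$ satisfies $\|\delta-\Lambda\|\le\|\delta-\Lambda'\|$. We use the identity

$$\theta\|\delta-\Lambda\|^2=\|\Lambda-\theta\delta\|^2-(1-\theta)\|\Lambda\|^2+\theta(1-\theta)\|\delta\|^2$$

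for both $\Lambda$ and $\Lambda'$, and obtain

$$\|\Lambda-\theta\delta\|^2\le\|\Lambda'-\theta\delta\|^2+(1-\theta)\big(\|\Lambda\|^2-\|\Lambda'\|^2\big).$$

Either $\theta=1$, or Eq.(5) gives $\|\Lambda\|\le\theta/(1-2\epsilon)$. In both cases the right side is at most $O(\epsilon)\theta^2$. Since $\epsilon$ is arbitrary, the theorem follows. ∎

The next theorem decouples Eq.(2) into $D$ proximal steps. Fix $\gamma\in(0,1/2)$. Call $G\subset\mathcal D\setminus K$ *admissible* if

$$|G|\le p^{1/2-\gamma}\qquad\text{and}\qquad \sigma_2(\operatorname{prox}_{\beta/\theta}Z_j)\ge\gamma L\ \text{ for all }j\in G .$$

The empty set is admissible.

**Theorem 3** *Under Assumption 1, the following holds w.o.p., simultaneously for all admissible $G$. If $\lambda_i=\beta$ on $K\cup G$ and $\lambda_i=\alpha$ elsewhere, then every minimizer of Eq.(2) satisfies*

$$p\hat M_i=\operatorname{prox}_{\lambda_i/\theta}(p\bar M_i+Z_i+\xi_i)\quad(i\in\mathcal D),\qquad \max_i\|\xi_i\|=o(L).\tag{6}$$

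**Proof.** Fix an index $i$, and let $S=G\cup\{i\}$, $s=|S|$ and $\eta=L\sqrt{s/p}$. Since $\theta\ge p^{-o(1)}$, we have $\eta L\sqrt s=o(\theta)$. Consider $W=(W_j)_{j\in S}$ with $\max_j\|W_j\|=O(L/p)$, and put $E=\sum_{j\in S}W_jB_j$. By Eq.(3),

$$\|E\|=O(\eta),\qquad \|E\delta^T\|=O(\eta^2),\qquad EB_j^T=pW_j+O(\eta L\sqrt s)\quad(j\in S).\tag{7}$$

Our main task is to prove

$$\Lambda_S(\delta-E)B_j^T=\theta(Z_j-pW_j)+o(\theta L)\qquad(j\in S).\tag{8}$$

*Step 1: a rotation estimate.* Let $N$ be a random $2\times p$ matrix whose law is invariant under the orthogonal maps that fix a subspace $V$ pointwise, where $\dim V\le4$. Let $F$ be a fixed matrix with at most three rows. A uniform unit vector $z\in\mathbb R^d$ satisfies $\Pr(|z_1|>x/\sqrt d)\le2e^{-x^2/2}$. Apply this in $V^\perp$ to each pair of rows. With probability at least $1-12e^{-x^2/2}$,

$$\|NF^T\|\le\|N\|\Big(\|FP_V\|+\frac{x\|F\|}{\sqrt{p-4}}\Big),\tag{9}$$

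where $P_V$ is the projection onto $V$.

We always apply Eq.(9) conditionally on $B_S$, with $x=CL\sqrt s$ for a large constant $C$. For each $s$, there are $p^{O(s)}$ choices of $G$, $i$, $j$ and a point $W$ in a $p^{-3}$-net. All these applications therefore hold together w.o.p. Both sides of Eq.(8) are $O(p)$-Lipschitz in $W$, so it suffices to prove Eq.(8) on the net.

*Step 2: Eq.(8) for $S=\{i\}$.* Let $X=\delta-E$ and $N=\Lambda_S(X)-\theta X$, and let $V$ be the row space of $X$. Theorem 2 and the Lipschitz property give $\|N\|=o(\theta)$. Since $\sigma_2(X)$ is bounded below, $\|B_iP_V\|=O(\|XB_i^T\|)=O(L)$. Eq.(9) now gives $NB_i^T=o(\theta L)$. With Eq.(7), this is Eq.(8).

*Step 3: Eq.(8) implies Eq.(6).* Define $W_j^\circ$ by

$$p(\bar M_j+W_j^\circ)=\operatorname{prox}_{\lambda_j/\theta}(p\bar M_j+Z_j).$$

Then $\|W_j^\circ\|=O(L/p)$. Let $\mathcal B$ be the product, over $j\in S$, of the balls of radius $\gamma L/(2p)$ around $W_j^\circ$. Suppose that Eq.(8) holds on $\mathcal B$.

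For any minimizer of Eq.(2), the tuple $(\hat M_j-\bar M_j)_{j\in S}$ minimizes the convex function

$$\Psi(W)=\phi_S(\delta-E)+\sum_{j\in S}\lambda_j\|\bar M_j+W_j\|_2 .$$

Let $W^*$ minimize $\Psi$ on $\mathcal B$, and let $\theta\xi_j$ be the error term of Eq.(8) at $W^*$. The first-order conditions say that $W_j^*$ minimizes

$$\frac{\theta}{2p}\|pW_j-Z_j-\xi_j\|^2+\lambda_j\|\bar M_j+W_j\|_2$$

over its ball. The unconstrained minimizer of this function is given by the formula in Eq.(6). It lies within $\|\xi_j\|/p=o(L/p)$ of $W_j^\circ$, so it equals $W_j^*$.

Thus every minimizer of $\Psi$ on $\mathcal B$ is interior, and hence global. The set of global minimizers is convex, meets $\mathcal B$ and avoids its boundary, so it lies in $\mathcal B$. This proves Eq.(6) for block $i$. By Step 2, the theorem now holds for $G=\emptyset$.

*Step 4: Eq.(8) on $\mathcal B$ for $G\ne\emptyset$.* Let $\bar M+\hat W$ solve Eq.(2) with the base weights. We have just shown that $\max_j\|\hat W_j\|=O(L/p)$. Since $\Lambda_\emptyset(\delta)=\Lambda_S(\delta-\sum_{j\in S}\hat W_jB_j)$,

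$$\|\Lambda_S(\delta)-\Lambda_\emptyset(\delta)\|=O(\eta).\tag{10}$$

For $j\in S$, the matrix $\Lambda_S(\delta)-\Lambda_{\{j\}}(\delta)$ therefore has norm $O(\eta)$, and it is independent of $B_j$. By a Gaussian tail bound and the union bound of Step 1, its product with $B_j^T$ is $O(\eta L\sqrt s)$. Step 2 at $W=0$ then gives

$$\Lambda_S(\delta)B_j^T=\theta Z_j+o(\theta L).\tag{11}$$

It remains to estimate $\Delta=\Lambda_S(\delta-E)-\Lambda_S(\delta)$. On $\mathcal B$, admissibility gives $\sigma_2(W_h)\ge\gamma L/(2p)$ for all $h\in G$, and $|G|\ge s/2$. By Eq.(3), both singular values of $E$ are of order $\eta$. Decompose

$$B_j=TE+F,\qquad T=B_jE^T(EE^T)^{-1},\qquad \|T\|=O(L/\eta^2).$$

Then $FE^T=0$, $\|F\|\le\|B_j\|$ and $F\delta^T=O(L)$. By Eq.(7), the row spaces of $\delta$ and $E$ are asymptotically orthogonal. Their sum $V$ thus satisfies $\|FP_V\|=O(L)$. Since $\|\Delta\|\le\|E\|$, Eq.(9) gives $\Delta F^T=O(\eta L\sqrt s)=o(\theta)$.

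Now let $X$ be $\delta$ or $\delta-E$. Apply Eq.(9) to $\Lambda_S(X)-\theta X$ and $E$, with $V$ the row space of $X$. Here $\|EP_V\|=O(\|EX^T\|)=O(\eta^2)$, so

$$(\Lambda_S(X)-\theta X)E^T=o(\theta\eta^2).$$

Subtracting the two cases gives $\Delta E^T=-\theta EE^T+o(\theta\eta^2)$. Therefore

$$\Delta B_j^T=\Delta E^TT^T+\Delta F^T=-\theta EB_j^T+o(\theta L).$$

With Eq.(7) and Eq.(11), this is Eq.(8). ∎

We can now decide whether the first stage is exact.

**Theorem 4** *Under Assumption 1, let all weights equal $\lambda$, and suppose that $\max(\lambda,t)/L\to x$. Put $b=a-x^2/\cos^2\omega$. W.h.p., every minimizer of Eq.(2) has $p^{b+o(1)}$ non-rigid spurious blocks if $b>0$, and none if $b<0$. If $x^2>\nu$, its blocks in $K$ are all rigid.*

*In particular, for $\lambda\le t$, w.h.p. the relaxation is exact if $a>1/\sin^2\omega$, and is not exact if $a<1/\sin^2\omega$.*

**Proof.** By Eq.(1) and Theorem 3, block $i$ is non-rigid exactly when

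$$\operatorname{gap}(p\bar M_i+Z_i+\xi_i)>\lambda/\theta=\max(\lambda,t).$$

The gap is Lipschitz. For each $\epsilon>0$, the number of non-rigid spurious blocks therefore lies between the two counts $\#\{i\notin K:\operatorname{gap}Z_i>(x\pm\epsilon)L\}$. These are binomial, and Eq.(4) gives the first claim.

For $i\in K$, both singular values of $p\bar M_i$ equal $pc_i$. Mirsky's inequality $\sum_h|\sigma_h(X+Z)-\sigma_h(X)|\le\|Z\|_*$ gives $\operatorname{gap}(p\bar M_i+Z_i)\le\|Z_i\|_*$. By Eq.(4), w.h.p. this is at most $(\sqrt\nu+o(1))L$ throughout $K$, which gives the second claim.

Finally, $\lambda\le t$ means $x^2=a-1$, so $b=1-(a-1)\tan^2\omega$. This is negative exactly when $a>1/\sin^2\omega$. In that case $a>2$, so $x^2>\nu$. ∎

**Remark 2** *The critical exponent is $1/\sin^2\omega=\lim(1+\sigma_1(\delta)^2/\sigma_2(\delta)^2)$. A round mismatch needs about $p^2$ bases, and one with aspect ratio $2:1$ needs about $p^5$. The exponent is the same for all $p^{-o(1)}\le\lambda\le t$.*

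## The Critical Leak

Lowering the weight of a released block also weakens the thresholding of its gap in Eq.(1). The next theorem says how much weight must remain. We describe the cap level $\tau$ by a parameter $\mu$. As the proof shows, $p^{\mu+o(1)}$ spurious blocks are released when $\mu>0$, and none when $\mu<0$.

**Theorem 5** *Under Assumption 1, let $a>1/\sin^2\omega$, $\alpha\le t$, $\beta/\alpha\to\rho$ and $\min_{i\in K}pc_i/L\to\infty$. Suppose that*

$$2p\tau/L\to\sqrt{a-\mu}-\sqrt{a-1},\qquad \mu<1/2,\quad\mu\ne0 .$$

*Set $m_\mu=\sqrt{a-\mu}\,\cos2\omega+\sqrt\mu\,\sin2\omega$ for $\mu>0$, and $m_\mu=0$ for $\mu<0$. Define*

$$\rho^*=\frac{\max(\sqrt\nu,\ m_\mu)}{\sqrt{a-1}} .$$

*If $\rho>\rho^*$, then w.h.p. every block of every iterate is rigid, so all stages are exact. If $\rho<\rho^*$, then w.h.p. the first stage is exact and no later stage is.*

**Proof.** We first track the released set. For small $\epsilon>0$, define

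$$G^\pm=\{j\notin K:\ \|Z_j\|_*>(\sqrt{a-\mu}\mp\epsilon)L\}.$$

By Eq.(4), w.h.p. $|G^+|\le p^{1/2-\gamma}$ for some $\gamma>0$, and $G^+$ is empty if $\mu<0$. Also, w.h.p. $\max_j\operatorname{gap}Z_j\le(\sqrt a\cos\omega+o(1))L$, which is below $t$ by a constant multiple of $L$. For $v\le t$ and $j\in G^+$, Eq.(1) then gives

$$\sigma_2(\operatorname{prox}_vZ_j)\ge\tfrac12(\|Z_j\|_*-t)\ge\gamma L,$$

after decreasing $\gamma$ if necessary. Hence every subset of $G^+$ is admissible.

We claim that after each stage the released set is $K\cup G$ with $G^-\subset G\subset G^+$. In the first stage, Eq.(6) holds with level $\lambda_i/\theta=t$ on every block. In a later stage it holds by induction, with level $t\beta/\alpha$ on the released blocks and level $t$ on the others. In either case:

- A spurious block at level $t$ is rigid and has $2p\|\hat M_j\|_2=(\|Z_j\|_*-t)_++o(L)$. It is released if $j\in G^-$, and is not released if $j\notin G^+$.
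- A block of $G^-$ at the lower level has $2p\|\hat M_j\|_2\ge\|Z_j\|_*-t-o(L)$, so it stays released.
- A block of $K$ has $p\|\hat M_j\|_2\ge pc_j-O(L)$, so it is released.

This proves the claim. Since Theorem 3 is uniform in $G$, one event covers all stages. From the second stage on, the non-rigid blocks are therefore exactly the $j\in K\cup G$ with

$$\operatorname{gap}(p\bar M_j+Z_j+\xi_j)>t\beta/\alpha=(\rho\sqrt{a-1}+o(1))L .\tag{12}$$

We next find the largest gap on $K$. For $j\in K$, put $c=pc_j$, $U=Z_jR_j^T$ and $X=cR_j+Z_j$. Then $XX^T=c^2I+c(U+U^T)+Z_jZ_j^T$. Consequently

$$\sigma_1(X)^2-\sigma_2(X)^2=2cy_j+O(L^2),\qquad y_j^2=(U_{11}-U_{22})^2+(U_{12}+U_{21})^2 .$$

Since $\|X\|_*=2c+O(L)$ and $c/L\to\infty$, we get $\operatorname{gap}X=y_j+o(L)$. The variables $y_j^2/\|\delta\|^2$ are independent and chi-squared with two degrees of freedom. So the largest gap on $K$ is $(\sqrt\nu+o(1))L$ w.h.p.

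Finally we find the largest gap on $G^\pm$ for $\mu>0$. The points $\Gamma_j/L$, $j\notin K$, converge in probability to the ball of radius $\sqrt a$ in Hausdorff distance. Indeed, the expected number of points diverges in any open subset of that ball, and tends to zero outside any larger ball.

Define $\psi\in(0,\omega)$ by $\sin^2\psi=\mu/a$. We maximize the gap of $Z=\operatorname{diag}(\cos\omega,\sin\omega)\Gamma$ subject to $\|\Gamma\|\le\sqrt a$ and $\|Z\|_*\ge\sqrt a\cos\psi$. The singular values $z_1\ge z_2$ of $Z$ satisfy

$$z_1^2/\cos^2\omega+z_2^2/\sin^2\omega\le\|\Gamma\|^2 ,$$

because $(ZZ^T)_{22}\ge z_2^2$ and $\sin\omega\le\cos\omega$. We may thus write $z_1=h\cos\omega\cos\varphi$ and $z_2=h\sin\omega\sin\varphi$, with $h\le\sqrt a$ and $0\le\varphi\le\pi/2$. Then

$$\|Z\|_*=h\cos(\varphi-\omega),\qquad \operatorname{gap}Z=h\cos(\varphi+\omega).$$

The constraint forces $\varphi\ge\omega-\psi$, so $\operatorname{gap}Z\le\sqrt a\cos(2\omega-\psi)=m_\mu$. A diagonal $\Gamma$ with $h=\sqrt a$ and $\varphi=\omega-\psi$ attains this value.

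The maximum is continuous in $\psi$. For small $\epsilon$, the largest gaps on $G^-$ and on $G^+$, divided by $L$, are therefore both arbitrarily close to $m_\mu$ w.h.p. Comparing with Eq.(12) finishes the proof. ∎

**Remark 3** *We always have $\rho^*<1$, since $m_\mu<\sqrt a\cos\omega<\sqrt{a-1}$ and $\nu<a-1$. For $\mu>0$ we have $\rho^*>0$, so exactness is lost as LCNR approaches the capped norm. As $a\to\infty$ with $\mu>0$ fixed, $\rho^*$ tends to $\cos2\omega$, which is $3/5$ for aspect ratio $2:1$. For an elongated mismatch, a large dictionary therefore cannot replace the leak.*

## Gaussian Observation Noise

Wangni and Lin (2017) take $\delta$ to be Gaussian. Then $\omega=\pi/4$, and Theorem 4 places the transition at $a=2$. We now resolve it.

Write $[X]_r=(\mathbb E\|X\|^r)^{1/r}$. We use two published inequalities, valid for $r\ge2$ with constants depending only on $r$. Meyer's inequality (Nualart 2006, Section 1.5) states that, for a standard Gaussian vector $g$ and a Lipschitz vector field $f$,

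$$[\langle f(g),g\rangle-\operatorname{div}f(g)]_r\le C_r\big([f(g)]_r+[\nabla f(g)]_r\big).\tag{13}$$

For the second, let $q$ be a function of independent variables, and let $q^{(j)}$ be its value after the $j$-th variable is resampled. The moment Efron–Stein inequality (Boucheron et al. 2005, Theorem 2) gives

$$[q-\mathbb Eq]_r\le C_r\Big[\sum_j(q-q^{(j)})^2\Big]_{r/2}^{1/2}.\tag{14}$$

**Theorem 6** *In Assumption 1, let $a=2$, and let $\delta$ instead have independent $\mathcal N(0,1/(2p))$ entries, independent of the bases. Let all weights equal $\lambda$, with $\lambda/t\to\theta_0\in[0,1)$, and suppose that*

$$\frac{(1-\theta_0)^2\,p^2}{D\log^2p}\to\zeta\in[0,\infty].$$

*For any measurable choice of minimizer, the number of non-rigid blocks converges in law to a Poisson variable with mean $\zeta$, or to infinity if $\zeta=\infty$. The probability that the relaxation is exact tends to $e^{-\zeta}$.*

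**Proof.** W.o.p., $\delta\delta^T=I/2+O(L/\sqrt p)$. The preceding proofs are uniform over such $\delta$, so Theorems 2–4 apply. In particular, the blocks in $K$ are rigid w.h.p. Write $\Lambda=\Lambda_\emptyset(\delta)$ and $\hat W=\hat M-\bar M$. Then $\max_j\|\hat W_j\|=O(L/p)$ w.o.p.

*Step 1: a sharper form of Eq.(8).* Let $|S|$ be bounded, let $i\in S$, and fix $W$ as in the proof of Theorem 3. Condition on the bases outside $S$. We may assume $\|\Lambda_S(0)\|\le3$, which holds w.o.p. by Theorem 2. At $X=\delta-E$, define the $2\times2$ matrix

$$\chi_{kl}=\sum_{n=1}^p\frac{\partial(\Lambda_S)_{kn}}{\partial X_{ln}}(X).$$

It exists almost surely because $X$ has a density.

Apply Eq.(13) with $g$ a row of $B_i$ and $f$ a row of $\Lambda_S(X)-\Lambda_S(\delta)$. Here $\|f\|\le\|E\|$ and $\|\nabla f\|\le\sqrt p\,\|W_i\|$, so

$$\big[(\Lambda_S(X)-\Lambda_S(\delta))B_i^T+\chi W_i\big]_r=O(L/\sqrt p).$$

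Apply it again with $g$ a row of $\sqrt{2p}\,\delta$ and $f$ a row of $\Lambda_S(X)$. Now $[f]_r=O(1)$ and $\|\nabla f\|\le1$, so

$$\big[\chi-2p\Lambda_S(X)\delta^T\big]_r=O(\sqrt p).$$

We eliminate $\chi$ between these bounds. Markov's inequality with large $r$, together with a $p^{-3}$-net, makes the result uniform in $S$, $i$ and $W$. We may then take $W=\hat W_S$, for which $\Lambda_S(X)=\Lambda$. Thus w.o.p.

$$\Lambda B_i^T=\Lambda_S(\delta)B_i^T-2p\Lambda\delta^T\hat W_i+O(p^{-1/3}).\tag{15}$$

*Step 2: isotropy.* We claim that there are deterministic $\theta_1,\theta_2\sim\theta$ such that, w.o.p.,

$$2\Lambda\delta^T=\theta_1I+O(p^{-1/3}),\qquad 2\Lambda\Lambda^T=\theta_2^2I+O(p^{-1/3}).\tag{16}$$

Take $S=\{j\}$, with the conditioning of Step 1. Let $Q(X)$ be an entry of $\Lambda_S(X)X^T$ or of $\Lambda_S(X)\Lambda_S(X)^T$. Then $\|\nabla Q(X)\|=O(1+\|X\|)$. For $0\le y\le1$, put $X_y=\delta-yW_jB_j$. Gaussian regression gives

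$$W_jB_j=T_yX_y+N_y,\qquad \|T_y\|=O(p\|W_j\|^2),$$

where $N_y$ is independent of $X_y$ and has independent centered Gaussian columns with covariance at most $W_jW_j^T$. Hence $[\langle\nabla Q(X_y),W_jB_j\rangle]_r=O(L^2/p)$. Integrating over $y$ and using a net, we get

$$Q(\delta-W_jB_j)-Q(\delta)=O(p^{-0.9})$$

uniformly, w.o.p.

Take $W_j=\hat W_j$, and note that $\Lambda B_j^T\hat W_j^T=O(L^2/p)$. It follows that replacing $\Lambda$ by $\Lambda_{\{j\}}(\delta)$ changes $\Lambda\delta^T$ and $\Lambda\Lambda^T$ by $O(p^{-0.9})$. There is no change when $\hat W_j=0$. By Theorem 3, $\hat W_j=0$ unless $j\in K$ or $\|Z_j\|_*>0.99L$. By Eq.(4), w.o.p. there are at most $p^{1.1}$ such indices.

Let $q$ be an entry of $\Lambda\delta^T$ or $\Lambda\Lambda^T$, computed after projecting both factors onto the ball of radius two. W.o.p. the projections do nothing, and they make $q$ bounded and $O(1)$-Lipschitz in $\delta$. The bounds above also hold after $B_j$ is resampled, and $\Lambda_{\{j\}}(\delta)$ is unaffected by that resampling. So

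$$\sum_j(q-q^{(j)})^2=O(p^{1.1-1.8})$$

w.o.p., and hence in every moment, since $q$ is bounded. Eq.(14), applied conditionally on $\delta$, gives $[q-\mathbb E(q\mid\delta)]_r=O(p^{-0.35})$. Gaussian concentration in $\delta$ then gives $q=\mathbb Eq+O(p^{-1/3})$ w.o.p.

For $U\in O(2)$, rigidity provides $U_j\in O(3)$ with $U\bar M_j=\bar M_jU_j$. The substitution $(\delta,B_j)\mapsto(U\delta,U_jB_j)$ preserves the law and sends $\Lambda$ to $U\Lambda$. The two mean matrices thus commute with $O(2)$, so they are scalar. Theorem 2 identifies the scalars asymptotically, which proves Eq.(16).

*Step 3: independent blocks.* Let $S$ consist of $m$ spurious indices, with $m$ fixed. Write $\Lambda_S(\delta)=(\Lambda_S(\delta)\Lambda_S(\delta)^T)^{1/2}P$, where $P$ has orthonormal rows and is independent of $B_S$. The matrices $\tilde Z_i=PB_i^T/\sqrt2$, $i\in S$, have independent $\mathcal N(0,1/2)$ entries.

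Combine Eq.(10), Eq.(15) and Eq.(16) with the optimality condition $\Lambda B_i^T\in\lambda\,\partial\|\hat M_i\|_2$. W.o.p.,

$$\frac{p\theta_1}{\theta_2}\hat M_i=\operatorname{prox}_u\big(\tilde Z_i+O(p^{-1/4})\big)\quad(i\in S),\qquad u=\lambda/\theta_2\sim t .\tag{17}$$

By the Wishart formula, the singular values of $\tilde Z_i$ have density proportional to $z_1z_2(z_1^2-z_2^2)e^{-z_1^2-z_2^2}$. The variables $v=(z_1+z_2)^2/2$ and $w=(z_1-z_2)^2/2$ therefore have density $2(v-w)e^{-v-w}$ on $v>w>0$. Integration gives

$$\Pr(\operatorname{gap}\tilde Z_i>u)=e^{-u^2},\qquad \Pr(\|\tilde Z_i\|_*>u)=u^2e^{-u^2/2}+e^{-u^2}.\tag{18}$$

A shift of $u$ by $O(p^{-1/4})$ changes these by a factor $1+o(1)$. They are only polynomially small, so the exceptional events are negligible. By Eq.(1), all $m$ blocks are non-rigid with probability $(1+o(1))e^{-mu^2}$. The $m$-th factorial moment of the number of non-rigid spurious blocks is thus $(1+o(1))(De^{-u^2})^m$.

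*Step 4: the value of $De^{-u^2}$.* The optimality conditions give

$$\langle\Lambda,\delta-\Lambda\rangle=\sum_j\langle\Lambda B_j^T,\hat W_j\rangle=\lambda\sum_{j\notin K}\|\hat M_j\|_2+O(\lambda|K|L/p).$$

By Theorem 2, the left side is $\theta(1-\theta)+o(\theta)$. Since $\lambda=\theta t$, w.o.p.

$$t\sum_{j\notin K}\|\hat M_j\|_2=1-\theta_0+o(1).$$

We truncate each term at one, which w.o.p. changes nothing, and take expectations. Eq.(1) and Eq.(18) give $\mathbb E\|\operatorname{prox}_u\tilde Z_i\|_2\sim\frac12ue^{-u^2/2}$. With Eq.(17), we obtain

$$\frac{Dtu}{2p}\,e^{-u^2/2}\sim1-\theta_0 .$$

As $tu\sim2\log p$, it follows that $De^{-u^2}\sim(1-\theta_0)^2p^2/(D\log^2p)$.

For finite $\zeta$, convergence of the factorial moments gives the Poisson limit. For $\zeta=\infty$, the first two moments show that the count diverges in probability. Choosing a minimizer with the fewest non-rigid blocks gives the probability of exactness. ∎

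**Remark 4** *The result resembles the birthday problem. By Step 4 and Eq.(18), the fit uses about $2(1-\theta_0)p$ spurious bases on average. A non-rigid block is a sum of two rigid ones, so it uses one basis twice with different rotations. Such repetitions disappear when $D$ is of order $p^2$, up to logarithms.*

## Conclusion

We have determined when the convex stages of LCNR shape recovery return scaled rotations, and so solve their non-convex counterparts globally. The aspect ratio of the mismatch sets the required dictionary size, a critical leak keeps the reweighted stages exact, and under Gaussian noise the violations follow a Poisson law. The results are asymptotic and concern Gaussian dictionaries with one rotation per basis. They do not cover learned dictionaries, a single shared rotation, or cap levels that release $p^{1/2}$ or more spurious blocks.
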